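# How many pairwise constraints does it take to enforce b-convexity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convexity and $b$-convexity are commonly discretized by inequalities linking pairs of points. We determine, up to constant factors, the best uniform accuracy that $m$ such inequalities, chosen in advance, can guarantee on Lipschitz functions. For convexity it is $\log m/\sqrt m$ in the plane and $m^{-1/(2d-2)}$ in dimension $d\ge3$. We also treat the valuations $b(x,y)=x\cdot y+f(x)g(y)$ of Carlier and Dupuis, when $f$ and $g$ have positive definite Hessians, $g$ is Lipschitz and the domain is $b$-convex. The planar rate is unchanged, but for $d\ge3$ the optimal rate improves to $m^{-2/(3d-2)}$. In this setting, $b$-convexity is therefore cheaper to enforce than convexity.

**Keywords:** Principal-agent problem, $b$-convexity constraint, sparse relaxations, lower bounds, cross-curvature, averaging lemma.

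**Mathematics subject classification:** 49M25, 26B25, 90C25.

## 1 Introduction

In the principal-agent problem [18], incentive compatibility forces the utility $u$ of the agents to be $b$-convex, where $b$ is their valuation function. Figalli, Kim and McCann [7] found conditions under which this is a convex constraint. Carlier and Dupuis [4], extending the approach of Ekeland and Moreno-Bromberg [6], derived a numerical method from this. They impose

$$u(x')-u(x)\ge\Gamma_b(x',x,q(x))\tag{1.1}$$

for all pairs among $N$ nodes, with $q$ standing for the gradient, and they project on these $N^2$ constraints one at a time. For $b(x,y)=x\cdot y$, the right-hand side is $(x'-x)\cdot q(x)$. They single out the number of constraints as the main weakness of the method, and note that it can be reduced in dimension one and, for convexity, on regular grids [4, Remarks 7.2 and 7.3]. We ask how far such a reduction can go.

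For convexity, exact descriptions were studied by Carlier, Lachand-Robert and Maury [5] and by Mirebeau [14]. The latter showed that the minimal description in terms of nodal values on a planar grid has of order $N^2$ inequalities. Approximate descriptions can be smaller. Oberman [17] uses finitely many directions, and Li and Nochetto [11] give error estimates for related schemes for convex envelopes. Senapati and Blanchet [19] recently showed that a subquadratic set of nearest-neighbour constraints preserves the risk bounds of convex regression. The closest result to ours is due to Mérigot and Oudet [13, Proposition 2.2]. They impose convexity along discrete segments joining the points of an $\varepsilon$-net of the boundary, and prove that a Lipschitz function satisfying these constraints is uniformly $O(\varepsilon)$-close to a convex one. This takes $m\approx\varepsilon^{-(2d-1)}$ inequalities, so the accuracy is $m^{-1/(2d-1)}$, or $m^{-1/3}$ in the plane. We know of no earlier lower bound on this accuracy that holds for arbitrary choices of the pairs.

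We use the same measure of accuracy and optimize over all sets of $m$ pairs. The optimal orders are as follows.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| $b(x,y)=x\cdot y$ | $\log m/\sqrt m$ | $m^{-1/(2d-2)}$ |
| $b(x,y)=x\cdot y+f(x)g(y)$ under **(H1)**, **(H2)** | $\log m/\sqrt m$ | $m^{-2/(3d-2)}$ |

Assumption **(H1)** is that of the convergence theorem of [4], with $C^2$ data, and it suffices for the lower bounds. Assumption **(H2)** asks for positive definite Hessians and a $b$-convex domain. The lower bounds concern constraints (1.1) fixed before $u$ is known. They do not apply to adaptive refinement [14], to semidefinite constraints [1], or to formulations with other auxiliary variables.

For $d\ge3$, the lower bound hides a concavity in a thin tube that no constraint probes, an idea also used in convexity testing [3]. The planar case is harder, because errors have to be accumulated over $\log m$ scales. We let the crease of a convex function perform a random walk, with one step per scale. A discrete form of the velocity averaging lemma of Golse, Lions, Perthame and Sentis [9] shows that the constraints cannot trap this walk. The upper bounds use a sparse multiscale stencil, and portals on the faces of nested grids in the manner of Arora [2]. The better exponent in the second row comes from a quadratic gain of the kind exploited by Loeper [12] in regularity theory.

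Section 2 gives the setting. The lower bounds are proved in section 3 and the matching upper bounds in section 4. Section 5 returns to the projection problem of [4].

## 2 Relaxed constraints and their accuracy

Let $d\ge2$, let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $b(x,y):=x\cdot y+f(x)g(y)$. We use two assumptions.

**(H1)** $f\in C^2(X)$ and $g\in C^2(\mathbb R^d)$ are convex, $g$ is nonnegative and Lipschitz, and $\nabla f(x)\cdot\nabla g(y)\ge\kappa>-1$ on $X\times\mathbb R^d$.

**(H2)** $D^2f$ and $D^2g$ are positive definite everywhere, and the set $X_y:=\{x+f(x)\nabla g(y):x\in X\}$ is convex for every $y$.

The *bilinear case* is $f=g=0$. In **(H2)**, the first condition corresponds to positive cross-curvature [7, Example 3.5], and the second is part of hypothesis (B2) of [7]. The second condition holds when $f$ is constant on $\partial X$. Indeed, $x\mapsto x+f(x)\nabla g(y)$ is then increasing on each chord parallel to $\nabla g(y)$ and translates the endpoints by a fixed vector, so $X_y$ is a translate of $X$. The numerical example $f=g=\sqrt{1+|\cdot|^2}$ of [4] thus satisfies **(H1)** on every $X$, and **(H2)** on every ball centred at the origin.

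We recall the following facts from [4, section 4.1]. Under **(H1)**, the map $\lambda\mapsto\lambda-g(q-\lambda\nabla f(x))$ is increasing, and its root $g_b(x,q)$ lies in $[0,g(q)/(1+\kappa)]$. The solution of $\partial_xb(x,y)=q$ is $y_b(x,q)=q-g_b(x,q)\nabla f(x)$. With $D_f(x',x):=f(x')-f(x)-\nabla f(x)\cdot(x'-x)$, one has

$$\Gamma_b(x',x,q):=b(x',y_b(x,q))-b(x,y_b(x,q))=(x'-x)\cdot q+D_f(x',x)\,g_b(x,q).\tag{2.1}$$

A function is $b$-convex if it is a supremum of functions $b(\cdot,y)-\text{const}$. Such a function is convex.

Fix $L>g(0)\max_X|\nabla f|$, that is, $L$ larger than the Lipschitz constant of $b(\cdot,0)$. For a finite set $I\subset X\times X$, let $K_b(I)$ be the set of $L$-Lipschitz functions $u$ on $X$ for which some $q:X\to\mathbb R^d$ with $|q|\le L$ satisfies (1.1) for all $(x',x)\in I$. Define

$$e_b(I):=\sup_{u\in K_b(I)}\ \inf_{v\ b\text{-convex}}\ \sup_X|u-v|,\qquad e_b(m):=\inf_{|I|\le m}e_b(I).$$

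Throughout, $c$ and $C$ are positive constants depending at most on $X,f,g,L$.

## 3 Lower bounds

Set $B:=[-1,1]^d$, $\rho_2(n):=\log n/\sqrt n$, and $\rho_d(n):=n^{-1/(2d-2)}$ for $d\ge3$. All our lower bounds come from the following construction.

**Proposition 3.1.** *Let $n$ be large and let $I$ be a set of at most $n$ pairs of points of $\mathbb R^d$. There are a $1$-Lipschitz function $U$ on $\mathbb R^d$ and a continuous field $Q$ with $|Q|\le1$ such that*

1. *$U(x')-U(x)\ge Q(x)\cdot(x'-x)$ if $(x',x)\in I$, and also if $x,x'\notin B$;*
2. *on some segment contained in $B$, the function $U$ exceeds its chord at some point by at least $c\rho_d(n)$.*

It suffices to bound the Lipschitz constant and $|Q|$ by a constant, and then to divide by it. We write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and identify $\lambda=(a,s)$ with the line $z=a+st$. The height of $x$ above this line is $\zeta:=z-a-st$, and $\zeta'$ denotes the height of $x'=(t',z')$.

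### 3.1 Dimension three and higher

*Proof of Proposition 3.1 for $d\ge3$.* Let $\psi$ be smooth with compact support in $\{|t|<1,|z|<1\}$ and $\psi(0,0)=1$. For $\lambda\in[-\frac14,\frac14]^{2d-2}$ and $\eta\le\frac12$, put

$$U:=\sqrt{\eta^2+|\zeta|^2}+\delta\eta\,\psi(t,\zeta/\eta),\qquad Q:=\nabla U.$$

The first term is convex. The second is supported in the tube $\{|t|<1,|\zeta|<\eta\}\subset B$. In this tube, the second derivative of $U$ in the direction $(\tau,\sigma)$ of the variables $(t,\zeta)$ is at least

$$\frac{|\sigma|^2}{2^{3/2}\eta}-C\delta\Big(\eta\tau^2+\frac{|\sigma|^2}{\eta}\Big).$$

Fix $\delta>0$ so small that this is nonnegative for $|\sigma|\ge\eta|\tau|$. Then $U$ is convex along every line of $\mathbb R^d$, except possibly the lines $(a',s')$ with $|s'-s|<\eta$ and $|a'-a|<2\eta$.

The line spanned by a pair of $I$ therefore rules out a set of $\lambda$ of measure at most $C\eta^{2d-2}$. For $\eta=c\rho_d(n)$ some $\lambda$ remains, which gives the first assertion. On the line $\lambda$, $U$ equals $\eta$ at $t=\pm1$ and $\eta+\delta\eta$ at $t=0$. □

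### 3.2 Free lines in the plane

Let now $d=2$. An integer $R\ge256$ and a small $c_0>0$, both absolute, will be chosen in Lemma 3.3. Set

$$J:=\Big\lfloor\frac{\log n}{4\log R}\Big\rfloor,\qquad\eta:=c_0\sqrt{J/n},\qquad\ell_j:=R^{-j}.$$

For $1\le j\le J$, let $\mathcal T_j$ be the subdivision of $[-\frac12,\frac12]$ into intervals of length $\ell_j$. We denote by $c_T$ the centre of $T$ and by $\langle\cdot\rangle_j$ the average over $T\in\mathcal T_j$. The children of $T\in\mathcal T_j$ are its $R$ subintervals in $\mathcal T_{j+1}$.

Consider a pair $e=(x',x)\in I$ of width $w:=|t-t'|>0$. It is *short* at level $j$ if $w<\ell_j/4$, and *long* otherwise. It is *attached* to $T\in\mathcal T_j$ if $t$ or $t'$ lies within $3\ell_j$ of $c_T$. In that case we define a parallelogram of lines and a weight by

$$\begin{aligned}
P_{e,T}&:=\{\lambda:\ |\zeta'|\le2\eta,\ |\zeta'-\zeta|\le3\eta\sqrt{w/\ell_j}\},&\omega_{e,T}&:=2w/\ell_j&&\text{if $e$ is short},\\
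P_{e,T}&:=\{\lambda:\ |\zeta|,|\zeta'|\le2\eta(4w/\ell_j)^{1/8}\},&\omega_{e,T}&:=1&&\text{if $e$ is long}.
\end{aligned}$$

Summing over the attached pairs, set

$$\beta_T:=\min\Big(1,\sum_e\omega_{e,T}\mathbf 1_{P_{e,T}}\Big).$$

We call $\lambda$ *free* for $T$ if $\beta_T(\lambda)<1$.

For $T\in\mathcal T_j$ and $\mu\in\mathbb R^2$, let $\Lambda_T\mu$ be the line $(a,s)$ with $a+sc_T=\eta\mu_1$ and $\ell_js=\eta\mu_2$. For functions $F\in L^2(\mathbb R^2)$ of the line $\lambda$, we use the fractional Sobolev seminorm

$$[F]_T^2:=\iint\frac{|F(\lambda+\Lambda_T\mu)-F(\lambda)|^2}{|\mu|^{5/2}}\,\mathrm d\lambda\,\mathrm d\mu=c_1\int N_T(\xi)^{1/2}|\hat F(\xi)|^2\,\mathrm d\xi.\tag{3.1}$$

The equality is Plancherel's theorem, with an absolute constant $c_1$ and

$$N_T(\xi):=|\Lambda_T^*\xi|=\eta\big(\xi_1^2+\ell_j^{-2}(\xi_2-c_T\xi_1)^2\big)^{1/2}.$$

**Lemma 3.2.** *With $C$ independent of $R$ and $c_0$, one has*

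$$\sum_{j=1}^J\Big\langle\int\beta_T+[\beta_T]_T^2\Big\rangle_j\le C\eta^2n.\tag{3.2}$$

*Moreover, for any functions $F_{T'}$ indexed by the children of $T$,*

$$\Big[\frac1R\sum_{T'}F_{T'}\Big]_T^2\le\frac C{\sqrt R}\cdot\frac1R\sum_{T'}[F_{T'}]_{T'}^2.\tag{3.3}$$

*Proof.* Let $T\in\mathcal T_j$ and $\ell:=\ell_j$. Suppose that a parallelogram $P$, once centred at the origin, contains $\Lambda_T\mu$ for all $|\mu|\le\delta$. Its symmetric difference with $P+\Lambda_T\mu$ then has area at most $4|P|\min(1,|\mu|/\delta)$. Hence $[\mathbf 1_P]_T^2\le C|P|\delta^{-1/2}$.

For an attached pair, adding $\Lambda_T\mu$ to $\lambda$ changes $\zeta$ and $\zeta'$ by at most $\eta|\mu|(4+w/\ell)$, and changes $\zeta'-\zeta$ by at most $\eta|\mu|w/\ell$. We may thus take $\delta=c$ for a short pair and $\delta=c\ell/w$ for a long one.

The map $\lambda\mapsto(\zeta,\zeta')$ has Jacobian $w$. So $\omega_{e,T}|P_{e,T}|$ is at most $C\eta^2\ell^{-1}(w/\ell)^{1/2}$ for a short pair, and at most $C\eta^2\ell^{-1}(\ell/w)^{3/4}$ for a long one. In both cases

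$$\omega_{e,T}\big(|P_{e,T}|+[\mathbf 1_{P_{e,T}}]_T^2\big)\le C\eta^2\ell^{-1}\min(w/\ell,\ell/w)^{1/4}.$$

Since $0\le\beta_T\le1$,

$$|\beta_T(\lambda)-\beta_T(\lambda')|^2\le|\beta_T(\lambda)-\beta_T(\lambda')|\le\sum_e\omega_{e,T}|\mathbf 1_{P_{e,T}}(\lambda)-\mathbf 1_{P_{e,T}}(\lambda')|^2.$$

Each pair is attached to at most $14$ of the $\ell^{-1}$ intervals of level $j$. Summing a geometric series in $j$ for each pair gives (3.2).

By (3.1) and the Cauchy–Schwarz inequality, (3.3) follows if, for $\xi_1\ne0$,

$$\frac1R\sum_{T'}\big(N_T(\xi)/N_{T'}(\xi)\big)^{1/2}\le CR^{-1/2}.$$

With $\tau:=\xi_2/\xi_1$,

$$\Big(\frac{N_T}{N_{T'}}\Big)^2=\frac{1+(\tau-c_T)^2/\ell^2}{1+R^2(\tau-c_{T'})^2/\ell^2}.$$

If $|\tau-c_T|\ge\ell$, this is at most $8/R^2$ for every child. Otherwise the numerator is at most $2$. The $R$ numbers $k=R(\tau-c_{T'})/\ell$ are spaced by $1$, so $\sum_k(1+k^2)^{-1/4}\le C\sqrt R$, and the claim follows. □

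### 3.3 A random walk which is rarely stopped

Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs. Given a line $\lambda_0$ and a chain $T_1\supset\dots\supset T_J$ with $T_j\in\mathcal T_j$, define

$$Y_0:=0,\qquad Y_j:=Y_{j-1}+\eta\chi_j\sigma_j,$$

where $\chi_j=1$ if the line $\lambda_{j-1}:=\lambda_0+(Y_{j-1},0)$ is free for $T_j$, and $\chi_j=0$ otherwise.

By (3.2), most lines are free for most intervals. This is not enough, since the walk could linger on the other lines. Inequality (3.3) rules this out.

**Lemma 3.3.** *For suitable $R$ and $c_0$, there are $\lambda_0\in[-\frac14,\frac14]^2$ and a chain for which $\mathbb E|Y_J|\ge\eta\sqrt J/5$.*

*Proof.* Put $\Delta F(a,s):=\frac12F(a+\eta,s)+\frac12F(a-\eta,s)-F(a,s)$. Working backwards from level $J$, define

$$A_T:=\frac1R\sum_{T'\text{ child of }T}Z_{T'},\qquad Z_T:=A_T+\beta_T+\big(\Delta A_T-\tfrac14\big)_+,$$

with $A_T:=0$ at level $J$. These functions are nonnegative, bounded and compactly supported.

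Draw the chain uniformly at random, independently of the signs. Given $T_j=T$ and $\lambda_{j-1}=\lambda$, we claim that the expected number of levels $k\ge j$ with $\chi_k=0$ is at most $Z_T(\lambda)+(J-j+1)/4$. We argue by backward induction. If $\lambda$ is not free, this number is at most $1+A_T(\lambda)+(J-j)/4$, and $\beta_T(\lambda)=1$. If $\lambda$ is free, it is at most $A_T(\lambda)+\Delta A_T(\lambda)+(J-j)/4$. The claim follows in both cases.

We now estimate $\int Z_T$. By the first expression in (3.1), $[\Delta F]_T\le2[F]_T$, and composition with $(\cdot-\frac14)_+$ does not increase the seminorm. Hence $[Z_T]_T\le3[A_T]_T+[\beta_T]_T$. For $a_j:=\langle[A_T]_T^2\rangle_j$, inequality (3.3) gives

$$a_j\le CR^{-1/2}\big(18a_{j+1}+2\langle[\beta_T]_T^2\rangle_{j+1}\big),\qquad a_J=0.$$

Fix $R$ such that $18CR^{-1/2}\le\frac12$. Then (3.2) yields $\sum_ja_j\le C\eta^2n$.

The Fourier multiplier of $\Delta$ satisfies $|\cos(\eta\xi_1)-1|^2\le CN_T(\xi)^{1/2}$. Also $(x-\frac14)_+\le x^2$ for every real $x$. Therefore

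$$\int\big(\Delta A_T-\tfrac14\big)_+\le\int|\Delta A_T|^2\le C[A_T]_T^2.$$

Integrating the recursion, we get

$$\Big\langle\int Z_T\Big\rangle_1\le\sum_j\Big(\Big\langle\int\beta_T\Big\rangle_j+Ca_j\Big)\le C\eta^2n=Cc_0^2J.$$

For small $c_0$, some $\lambda_0\in[-\frac14,\frac14]^2$ thus satisfies $\langle Z_T(\lambda_0)\rangle_1\le J/4$. By the claim, there is a chain for which $\mathbb E\sum_j\chi_j\ge J/2$, the expectation now being over the signs only.

For this chain $\mathbb EY_J^2\ge J\eta^2/2$. Moreover $\mathbb EY_j^4\le\mathbb EY_{j-1}^4+(6(j-1)+1)\eta^4$, so $\mathbb EY_J^4\le3J^2\eta^4$. Hölder's inequality gives

$$\mathbb E|Y_J|\ge(\mathbb EY_J^2)^{3/2}(\mathbb EY_J^4)^{-1/2}\ge\eta\sqrt J/5.\qquad\square$$

### 3.4 From the walk to a function

Let $G(z):=z^2/(2\eta)$ for $|z|\le\eta$ and $G(z):=|z|-\eta/2$ otherwise. This is a rounded crease. The next lemma says which pairs cannot detect that it has been split in two.

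**Lemma 3.4.** *Let $V(\alpha,z):=\frac12G(z+\eta\alpha)+\frac12G(z-\eta\alpha)$ and $\alpha,\alpha'\in[0,1]$. If $|z'|\ge2\eta$ or $(z'-z)^2\ge4\eta^2|\alpha-\alpha'|$, then*

$$V(\alpha',z')\ge V(\alpha,z)+\partial_zV(\alpha,z)(z'-z).$$

*Proof.* By scaling, take $\eta=1$. Since $V$ is convex in $z$ and nondecreasing in $\alpha$, we may assume $\alpha'<\alpha$. For $\theta\in[0,1]$ we have $\partial_\theta V(\theta,z')\le\frac12(1+\theta-|z'|)_+$.

Set $\delta:=1+\alpha-|z'|$. If $\delta\le0$, which covers $|z'|\ge2$, then $V(\alpha',z')=V(\alpha,z')$ and we are done. Otherwise

$$V(\alpha,z')-V(\alpha',z')\le\min(\delta^2/4,\alpha-\alpha')\le\tfrac14\min(\delta,|z'-z|)^2.$$

On the other hand, $\partial_z^2V(\alpha,\cdot)\ge\frac12$ a.e. on $(-1-\alpha,1+\alpha)$, an interval containing $(z'-\delta,z'+\delta)$. By Taylor's formula, $V(\alpha,z')$ exceeds the tangent at $z$ by at least $\frac14\min(\delta,|z'-z|)^2$. □

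*Proof of Proposition 3.1 for $d=2$.* Take $\lambda_0=(a_0,s_0)$ and the chain from Lemma 3.3. The *ramp* of level $j$ is the set $\{\ell_j\le|t-c_{T_j}|\le2\ell_j\}$.

Suppose $\chi_j=1$. The short pairs attached to $T_j$ with $\lambda_{j-1}\in P_{e,T_j}$ then have total width less than $\ell_j/2$. Their projections on the $t$-axis leave at least half of each component of the ramp uncovered. So there is a $(2/\ell_j)$-Lipschitz function $\varphi_j:\mathbb R\to[0,1]$, determined by $Y_{j-1}$, such that

- $\varphi_j(t)=1$ for $|t-c_{T_j}|\le\ell_j$, and $\varphi_j(t)=0$ for $|t-c_{T_j}|\ge2\ell_j$;
- $\varphi_j$ is constant on the projection of each of these pairs.

If $\chi_j=0$, put $\varphi_j:=0$. Measuring heights from $\lambda_0$, define

$$Y(t):=\eta\sum_j\sigma_j\varphi_j(t),\qquad U(x):=\mathbb E\,G(\zeta-Y(t)),\qquad Q(x):=\mathbb E\,G'(\zeta-Y(t))\,(-s_0,1).$$

For large $n$ we have $\eta R^J\le1$ and $(J+1)\eta\le\frac12$. The first inequality bounds the Lipschitz constant of $U$, and $Q$ is continuous and bounded. Outside $B$, either $Y(t)=0$ or $|\zeta|>\frac12$. As $\mathbb EY(t)=0$, the pair $(U,Q)$ agrees there with the convex function $G(\zeta)$ and its gradient.

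On the line $\lambda_0$, $U$ vanishes at $t=\pm1$. At $t=c_{T_J}$ it equals

$$\mathbb E\,G(Y_J)\ge\eta\sqrt J/5-\eta/2\ge c\rho_2(n).$$

It remains to check the constraint for $e=(x',x)\in I$. Put

$$\Psi(y):=G(\zeta'-y),\qquad\Phi(y):=G(\zeta-y)+G'(\zeta-y)(\zeta'-\zeta).$$

Then $\Psi\ge\Phi$, and we must show that

$$\mathbb E\,\Psi(Y(t'))\ge\mathbb E\,\Phi(Y(t)).\tag{3.4}$$

This is clear if $t=t'$. Otherwise there are two cases.

*Case 1: the projection of $e$ meets the ramp of a level $j$ at which $e$ is short.* Then $e$ is attached to $T_j$, and both $t$ and $t'$ are at distance between $\frac34\ell_j$ and $\frac94\ell_j$ from $c_{T_j}$. They are therefore within $\ell_i$ of $c_{T_i}$ for $i<j$, and farther than $2\ell_i$ from $c_{T_i}$ for $i>j$. Hence $Y(t)=Y_{j-1}+\eta\sigma_j\varphi_j(t)$, and likewise at $t'$.

Condition on $\sigma_1,\dots,\sigma_{j-1}$. If $\varphi_j(t)=\varphi_j(t')$, then (3.4) follows from $\Psi\ge\Phi$. If not, then $\lambda_{j-1}\notin P_{e,T_j}$. So either $|\zeta'-Y_{j-1}|>2\eta$, or

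$$(\zeta'-\zeta)^2>9\eta^2w/\ell_j\ge4\eta^2|\varphi_j(t)-\varphi_j(t')|.$$

Lemma 3.4, with $z=\zeta-Y_{j-1}$ and $z'=\zeta'-Y_{j-1}$, gives (3.4).

*Case 2: there is no such level.* Let $1,\dots,i$ be the levels at which $e$ is short, possibly with $i=0$, and condition on $\sigma_1,\dots,\sigma_i$. The first $i$ terms of $Y(t)$ and $Y(t')$ agree. Their sum $y_0$ is the conditional mean of both. Set $r:=\max(|\zeta-y_0|,|\zeta'-y_0|)$.

Suppose that $\varphi_j$ is nonzero at $t$ or $t'$ for some $j=i+k$ with $k\ge1$. That point is within $2\ell_j$ of $c_{T_j}$, so $e$ is attached to $T_j$ and $y_0=Y_i$. Since $\chi_j=1$ and $\omega_{e,T_j}=1$, we have $\lambda_{j-1}\notin P_{e,T_j}$. Also $(4w/\ell_j)^{1/8}\ge R^{(k-1)/8}\ge k$. Therefore

$$r>2k\eta-|Y_{j-1}-Y_i|\ge(k+1)\eta.$$

Taking the largest such $k$, we see that $Y(t)$ and $Y(t')$ always lie within $(r-\eta)_+$ of $y_0$. On this interval one of $\Psi,\Phi$ is affine. That function has the same conditional expectation at $Y(t)$ and at $Y(t')$, so (3.4) follows from $\Psi\ge\Phi$. □

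### 3.5 Passing to b-convexity

**Theorem 3.5.** *Assume **(H1)**. For large $m$,*

$$e_b(m)\ge c\,\frac{\log m}{\sqrt m}\quad\text{if }d=2,\qquad e_b(m)\ge c\,m^{-2/(3d-2)}\quad\text{if }d\ge3.$$

*In the bilinear case with $d\ge3$, one has $e_b(m)\ge c\,m^{-1/(2d-2)}$.*

*Proof.* Let $|I|\le m$. For small $r$, the set $X$ contains $cr^{-d}$ disjoint cubes $x_0+rB$. One of them contains an endpoint of at most $n:=\lceil Cmr^d\rceil$ pairs. Our choices of $r$ will make $n$ large. Apply Proposition 3.1 to these pairs, rescaled to $B$, and put

$$U_r(x):=rU\big((x-x_0)/r\big),\qquad Q_r(x):=Q\big((x-x_0)/r\big).$$

Then $U_r(x')-U_r(x)\ge Q_r(x)\cdot(x'-x)$ for every pair of $I$.

Fix $\theta>0$ so small that $\gamma:=\max_{|y|\le\theta}g(y)$ satisfies $\theta+\gamma\max_X|\nabla f|\le L$. Set

$$u:=\theta U_r+\gamma f,\qquad q:=\theta Q_r+\gamma\nabla f.$$

Since $\gamma-g(q-\gamma\nabla f)\ge0$, we have $g_b(x,q(x))\le\gamma$. For $(x',x)\in I$, it follows that

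$$u(x')-u(x)\ge q(x)\cdot(x'-x)+\gamma D_f(x',x)\ge\Gamma_b(x',x,q(x)).$$

Thus $u\in K_b(I)$. As $b$-convex functions are convex, the second assertion of Proposition 3.1 gives

$$e_b(I)\ge c\,r\rho_d(n)-Cr^2\max_X|D^2f|.$$

In the bilinear case, keep $r$ fixed. In general, take $r=m^{-1/4}$ if $d=2$, and $r=\delta m^{-1/(3d-2)}$ with a small constant $\delta$ if $d\ge3$. □

## 4 Optimal sets of constraints

We call a function *$\delta$-convex* on a convex set if it nowhere exceeds one of its chords by more than $\delta$.

### 4.1 A maximum principle on an interval

The following lemma shows that errors made at different scales only add up. The halving argument in its proof is classical for approximately convex functions, see [16].

Let $r>0$, let $\mathcal L:=\{r,2r,4r,\dots\}$, and put $D(t):=\min(t,A-t)$ on $[0,A]$. For $\ell\in\mathcal L$ with $\ell\le A$, suppose we are given a set $S_\ell\subset[0,A]$, a bounded function $w_\ell$ on $S_\ell$, and a number $\varepsilon_\ell>0$, with $\varepsilon_{\ell/2}\le4\varepsilon_\ell$ for $\ell>r$. A *state* is a pair $(t,\ell)$ with $t\in S_\ell$ and $D(t)\ge10\ell$.

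**Lemma 4.1.** *Let $w$ be bounded on $[0,A]$. Assume that*

1. *$w$ is $\delta$-convex on subintervals of length at most $60r$, the set $S_r$ meets every closed subinterval of length $r$, and $|w-w_r|\le\delta$ on $S_r$;*
2. *for each state $(t,\ell)$ and each $\ell'\in\{\ell/2,2\ell\}\cap\mathcal L$, there is a finitely valued random $\tau\in S_{\ell'}$ with $\mathbb E\tau=t$ and $|\tau-t|\le4\ell$, with also $|\tau-t|\ge\ell$ if $\ell'=\ell/2$, such that $w_\ell(t)\le\mathbb E\,w_{\ell'}(\tau)+\varepsilon_\ell$.*

*Then $w$ exceeds its chord over $[0,A]$ by at most $C(\delta+\sum_\ell\varepsilon_\ell)$.*

*Proof.* Subtract the chord from all the functions, so that $w(0)=w(A)=0$, and let $M:=\sup w$. If $D(t)\le30r$, then $t$ is the midpoint of a subinterval of length at most $60r$ ending at $0$ or $A$. So $w(t)\le M/2+\delta$. Call a state *terminal* if $\ell=r$ and $D(t)<30r$. At terminal states, $w_r\le M/2+2\delta$.

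With $\omega(z):=z/(1+z)$, a large constant $K$, and sums over the scales $k\le A$ in $\mathcal L$, put

$$\psi(t,\ell):=2\sum_{k\ge\ell}\varepsilon_k+K\sum_k\varepsilon_k\,\omega(D(t)/k).$$

Every term is concave in $t$. At a nonterminal state, choose $\ell'=2\ell$ if $D(t)\ge30\ell$ and $\ell'=\ell/2$ otherwise. Then $(\tau,\ell')$ is again a state, and

$$\psi(t,\ell)-\mathbb E\,\psi(\tau,\ell')\ge2\varepsilon_\ell.$$

For $\ell'=2\ell$, this follows from the first sum. For $\ell'=\ell/2$, the first sum loses at most $8\varepsilon_\ell$, while the term $k=\ell$ of the second gains $cK\varepsilon_\ell$. Indeed, if for instance $D(t)=t$, then $D(\tau)\le\tau$, $|\tau-t|\ge\ell$, and $\omega''\le-c$ on $[0,34]$.

Let $H$ be the supremum of $w_\ell(t)-\psi(t,\ell)$ over all states. At nonterminal states this quantity is at most $H-\min_\ell\varepsilon_\ell$. So $H$ is the supremum over terminal states, and $w_\ell(t)\le M/2+2\delta+C\sum\varepsilon_\ell$ at every state.

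Finally, if $D(t)>30r$, then $t$ lies between two points $t_\pm\in S_r$ at distance at most $r$ from it. These are states of scale $r$, and $w(t)\le\max w_r(t_\pm)+2\delta$. Altogether, $M\le M/2+4\delta+C\sum\varepsilon_\ell$. □

### 4.2 A sparse stencil in the plane

Let $d=2$ and let $h$ be small. Define $I_h$ as the set of all pairs $\big((t,z)\pm(\ell,\sigma),(t,z)\big)$ in $X\times X$ with

$$\ell\in\{h,2h,4h,\dots\},\qquad t\in\ell\mathbb Z,\qquad z,\sigma\in h\mathbb Z,\qquad|\sigma|\le\ell,$$

together with the pairs defined in the same way after exchanging the axes. Each scale contributes $O(h^{-2})$ pairs, so $|I_h|\le Ch^{-2}\log(1/h)$.

**Proposition 4.2.** *Assume **(H1)**. Every $u\in K_b(I_h)$ is $C\varepsilon$-convex on $X$, where $\varepsilon:=h\sqrt{\log(1/h)}$.*

*Proof.* By symmetry, consider a segment $z=a+st$, $t_0\le t\le t_1$, with $|s|\le1$. A homothety of ratio $1-C\varepsilon$ about a fixed interior point changes the values of $u$ by $O(\varepsilon)$. So we may assume that the $(L+2)\varepsilon$-neighbourhood of the segment lies in $X$.

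Let $w(t):=u(t,a+st)$. For $t\in h\mathbb Z\cap[t_0,t_1]$, let

$$W(t):=\max\big\{u(t,z)-\varepsilon^{-1}(z-a-st)^2:\ z\in h\mathbb Z,\ (t,z)\in X\big\}.$$

Comparison with the nearest grid point shows that a maximizer satisfies $|z-a-st|\le(L+1)\varepsilon$, and that $|W-w|\le C\varepsilon$.

Let $t\in\ell\mathbb Z$ with $t\pm\ell\in[t_0,t_1]$, and let $z$ be a maximizer at $t$. Choose $\sigma\in h\mathbb Z$ with $|\sigma|\le\ell$ and $|\sigma-s\ell|\le h$. By (2.1), $\Gamma_b(x',x,q)\ge(x'-x)\cdot q$, so two opposite constraints give

$$2u(t,z)\le u(t+\ell,z+\sigma)+u(t-\ell,z-\sigma).$$

The mean of the penalties at these two points exceeds the penalty at $(t,z)$ by $(\sigma-s\ell)^2/\varepsilon$. Hence

$$W(t)\le\tfrac12W(t+\ell)+\tfrac12W(t-\ell)+h^2/\varepsilon.$$

Apply Lemma 4.1 on $[t_0,t_1]$ with $r=h$, $S_\ell=\ell\mathbb Z\cap[t_0,t_1]$, $w_\ell=W$, $\varepsilon_\ell=h^2/\varepsilon$ and $\delta=C\varepsilon$. Take $\tau=t$ if $\ell'=2\ell$ and $t\in2\ell\mathbb Z$, and $\tau=t\pm\ell$ otherwise. Since $\sum\varepsilon_\ell\le Ch^2\log(1/h)/\varepsilon=C\varepsilon$, the result follows. □

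### 4.3 Convexity along b-segments

From now on, either $b$ is bilinear or **(H1)** and **(H2)** hold. Following Figalli, Kim and McCann [8], we fix $y$ and use the coordinates

$$p:=\partial_yb(x,y)=x+f(x)v\in X_y,\qquad v:=\nabla g(y).$$

Functions of $x$ will also be regarded as functions of $p$. By the mean value theorem,

$$(f(x')-f(x))(1+\nabla f(\bar x)\cdot v)=\nabla f(\bar x)\cdot(p'-p)$$

for some $\bar x\in[x,x']$. So $x\mapsto p$ is bi-Lipschitz, uniformly in $y$. A direct computation also gives

$$f(x')-f(x)=\frac{\nabla f(x)\cdot(p'-p)+D_f(x',x)}{1+\nabla f(x)\cdot v}.\tag{4.1}$$

In particular $f$ is convex in $p$. The next lemma adapts the stability theorem of Hyers and Ulam [10].

**Lemma 4.3.** *Let $u$ be continuous, and suppose that $u-b(\cdot,y)$ is $\delta$-convex in $p\in X_y$ for every $y$. Then some $b$-convex $\bar u$ satisfies $u-d\delta\le\bar u\le u$.*

*Proof.* Let $\bar u$ be the supremum of the functions $b(\cdot,y)-\text{const}$ lying below $u$. For an interior point $x_0$, put

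$$F(y):=\min_{x\in X}\{u(x)-b(x,y)\}-u(x_0)+b(x_0,y),$$

so that $\bar u(x_0)=u(x_0)+\sup F$. With $q=\partial_xb(x_0,y)$, we have $b(x,y)-b(x_0,y)\ge q\cdot(x-x_0)$ and $|y|\le C(1+|q|)$. Thus $F$ tends to $-\infty$ at infinity and has a maximizer $y$.

In the coordinates associated with this $y$, the point $p_0$ lies in the convex hull of the minimizers of $u-b(\cdot,y)$. Otherwise, moving $y$ in a separating direction would increase $F$. By Carathéodory's theorem and $d$ applications of $\delta$-convexity, $F(y)\ge-d\delta$.

The inequality $\bar u\ge u-d\delta$ extends to $\partial X$, because the convex function $\bar u$ is upper semicontinuous along segments. □

Curvature enters through the quadratic term in the following lemma.

**Lemma 4.4.** *Assume **(H1)** and **(H2)**, and let $u\in K_b(I)$ and $y\in\mathbb R^d$. There is a function $U=u+\gamma f+k\cdot x$, with $|\gamma|,|k|\le C$, such that $u-b(\cdot,y)-U$ is convex in $p$. Moreover, there is a field $\xi$ with $|\xi|\le C$ such that*

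$$U(x')-U(x)\ge\xi(x)\cdot(p'-p)+c\,|\xi(x)|^2|p'-p|^2\qquad\text{for all }(x',x)\in I.\tag{4.2}$$

*Proof.* Put $\bar y:=y_b(x,q(x))$, so that $|\bar y|\le M$ for a constant $M$. We will obtain

$$U(x')-U(x)\ge\xi_0\cdot(p'-p)+E\,(f(x')-f(x)),\qquad c|\xi_0|^2\le E\le C,\tag{4.3}$$

with $\xi_0$ and $E$ independent of $x'$. As $D_f(x',x)\ge c|p'-p|^2$, identity (4.1) then gives (4.2) with $\xi=\xi_0+E\nabla f/(1+\nabla f\cdot v)$.

If $|y|\le M+1$, take $U=u-b(\cdot,y)$. Constraint (1.1) is then (4.3) with $\xi_0=\bar y-y$ and $E=D_g(\bar y,y)$.

If $|y|>M+1$, then $D_g(\bar y,y)\ge c$, because $D_g(\bar y,\cdot)$ increases along rays from $\bar y$. Put $\gamma_*:=v\cdot y-g(y)$, which is at least $-g(0)$, and take

$$\gamma:=\min\big(\gamma_*,1+M\operatorname{Lip}g\big),\qquad U:=u+\gamma f.$$

Now (1.1) is (4.3) with $\xi_0=\bar y$ and $E=g(\bar y)-v\cdot\bar y+\gamma\ge\min(D_g(\bar y,y),1)$. Finally, $u-b(\cdot,y)-U=(\gamma_*-\gamma)f-y\cdot p$ is convex in $p$. □

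In the bilinear case we take $p=x$, $U=u$ and $\xi=q$, and (4.2) holds without its last term.

### 4.4 Portals

Consider the scales $\ell\in\{r,2r,\dots\}$ up to $\sup_y\operatorname{diam}X_y$. Let $\theta_\ell\in(0,1]$ satisfy $\frac12\le\theta_{2\ell}/\theta_\ell\le2$.

The *wall* of scale $\ell$ is the set of points of $X$ having a coordinate in $c_2\ell\mathbb Z$. We fix $c_2$ so small that every segment of length $\ell$ in any $X_y$ meets the image of this wall. The set $H_\ell$ of *portals* is a maximal $\theta_\ell\ell$-separated subset of the wall.

Let $I$ consist of all $(x',x)$ with $x\in H_\ell$, $x'\in H_{\ell/2}\cup H_{2\ell}$ and $|x'-x|\le C_2\ell$, where $C_2$ is a large constant. There are $O(\ell^{-d}\theta_\ell^{1-d})$ portals of scale $\ell$, each with $O(\theta_\ell^{1-d})$ partners. So

$$|I|\le C\sum_\ell\ell^{-d}\theta_\ell^{-(2d-2)}.\tag{4.4}$$

**Lemma 4.5.** *Let $u\in K_b(I)$, fix $y$, and suppose that $U$ is $\delta$-convex on segments of $X_y$ of length at most $60r$. Then $U$ is $C(\delta+\theta_rr+\sum\varepsilon_\ell)$-convex on $X_y$. Here $\varepsilon_\ell:=\theta_\ell\ell$ in the bilinear case, and $\varepsilon_\ell:=\min(\theta_\ell\ell,\theta_\ell^2)$ under **(H1)** and **(H2)**.*

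*Proof.* Parametrize a segment of $X_y$ by arclength as $p(t)$, $t\in[0,A]$. Let $S_\ell$ be the set of times at which it meets the wall of scale $\ell$. For $t\in S_\ell$, choose a portal $\pi_\ell(t)$, written in the coordinates $p$, with $|\pi_\ell(t)-p(t)|\le C\theta_\ell\ell$. Put $w:=U\circ p$ and $w_\ell:=U\circ\pi_\ell$.

Given a state $(t,\ell)$ and $\ell'$, choose $t_\pm\in S_{\ell'}$ with $\ell\le\pm(t_\pm-t)\le3\ell$. Let $\tau\in\{t_-,t_+\}$ have mean $t$. The two corresponding pairs of portals belong to $I$, and

$$|\mathbb E\,\pi_{\ell'}(\tau)-\pi_\ell(t)|\le C\theta_\ell\ell.$$

Averaging (4.2) gives $w_\ell(t)-\mathbb E\,w_{\ell'}(\tau)\le C\theta_\ell\ell$.

Now assume **(H2)**. If $\theta_\ell$ is below a small constant, then $|\pi_{\ell'}(\tau)-\pi_\ell(t)|\ge\ell/2$, and (4.2) gives

$$w_\ell(t)-\mathbb E\,w_{\ell'}(\tau)\le C|\xi|\theta_\ell\ell-c|\xi|^2\ell^2\le C\theta_\ell^2.$$

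For larger $\theta_\ell$, this bound follows from the previous one. We conclude by Lemma 4.1. □

**Theorem 4.6.** *Let $m$ be large.*

1. *If $d=2$, and $b$ is bilinear or satisfies **(H1)** and **(H2)**, then $e_b(m)\le C\log m/\sqrt m$.*
2. *If $d\ge3$ and $b$ is bilinear, then $e_b(m)\le Cm^{-1/(2d-2)}$.*
3. *If $d\ge3$ and **(H1)** and **(H2)** hold, then $e_b(m)\le Cm^{-2/(3d-2)}$.*

*Each bound matches Theorem 3.5 up to a constant factor.*

*Proof.* By Lemmas 4.3 and 4.4, $e_b(I)\le C\varepsilon$ as soon as $U$ is $C\varepsilon$-convex on $X_y$ for all $u\in K_b(I)$ and all $y$.

For $d\ge3$, take $r=\varepsilon$. Since $U$ is Lipschitz, the hypothesis of Lemma 4.5 holds with $\delta=C\varepsilon$. In the bilinear case, choose $\theta_\ell=\varepsilon\ell^{-7/8}$. Then $\sum\varepsilon_\ell\le C\varepsilon$, and (4.4) gives

$$|I|\le C\varepsilon^{-(2d-2)}\sum_\ell\ell^{(3d-7)/4}\le C\varepsilon^{-(2d-2)}.$$

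Under **(H2)**, write $\ell=\nu\sqrt\varepsilon$ and choose

$$\theta_\ell=\sqrt\varepsilon\,\nu^{-7/8}\quad(\nu\le1),\qquad\theta_\ell=\sqrt\varepsilon\,\nu^{-1/8}\quad(\nu\ge1).\tag{4.5}$$

Then $\varepsilon_\ell\le\varepsilon\min(\nu^{1/8},\nu^{-1/4})$, whose sum is $O(\varepsilon)$. Moreover

$$|I|\le C\varepsilon^{-(3d-2)/2}\sum_\nu\min\big(\nu^{(3d-7)/4},\nu^{-(3d+1)/4}\big)\le C\varepsilon^{-(3d-2)/2}.$$

This proves assertions 2 and 3.

For $d=2$, let $\varepsilon=h\sqrt{\log(1/h)}$. In the bilinear case, Proposition 4.2 gives $e_b(I_h)\le C\varepsilon$. Under **(H2)**, add to $I_h$ the portal pairs with $r=\sqrt\varepsilon$ and $\theta_\ell$ as in (4.5). There are $O(\varepsilon^{-2})$ of them, and $\theta_rr+\sum\varepsilon_\ell\le C\varepsilon$.

To check the hypothesis of Lemma 4.5, let $p_0=\alpha p_1+(1-\alpha)p_2$ with $\alpha\in[0,1]$ and $|p_1-p_2|\le60r$. By (4.1),

$$\alpha f(x_1)+(1-\alpha)f(x_2)-f(x_0)=O(\varepsilon),$$

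and hence $\alpha x_1+(1-\alpha)x_2-x_0=O(\varepsilon)$. Proposition 4.2 and the Lipschitz bound now give the hypothesis with $\delta=C\varepsilon$.

In both planar cases, $Ch^{-2}\log(1/h)$ pairs give accuracy $Ch\sqrt{\log(1/h)}$. It remains to take $h=C'\sqrt{\log m/m}$ with $C'$ large. □

## 5 Consequences for the projection problem

Assume **(H1)**, and consider $N$ nodes $x_j\in X$ such that every point of $X$ is within $h$ of a node. Suppose $(u,q)$ satisfies all $N^2$ constraints and $|q|\le L$. As in [4, Lemma 6.2], the function $\max_j\{u(x_j)+\Gamma_b(\cdot,x_j,q(x_j))\}$ is a $b$-convex, $C$-Lipschitz interpolant of $u$. The full system thus has accuracy $O(h)$.

*Remark 5.1.* Let $h\approx N^{-1/d}$. By Theorem 3.5, a subsystem that keeps accuracy $O(h)$ has at least $cN\log^2N$ constraints in the plane. For $d\ge3$ it has at least $cN^{3/2-1/d}$ constraints, and at least $cN^{2-2/d}$ in the bilinear case. In no dimension $d\ge2$ do $O(N)$ constraints suffice, as they do in dimension one.

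*Remark 5.2.* The error does occur in projection problems. Let $I$ be a set of $m$ pairs of nodes, and use as datum the continuous pair $(u,q)$ from the proof of Theorem 3.5. It satisfies the constraints in $I$, so the relaxed projection leaves it unchanged. At some node, it differs from the projection on the full system (with $|q|\le L$) by at least the bound of that theorem minus $Ch$.

*Remark 5.3.* A convexity inequality on three aligned points follows from two pairwise constraints. The bilinear lower bounds therefore also hold for any system of $m$ such inequalities, including that of [13].

*Remark 5.4.* For $d\ge3$, the upper bounds are attained on any prescribed nodes with $h\le\varepsilon/\log(1/\varepsilon)$, where $\varepsilon$ is the target accuracy. Indeed, moving each portal to a nearest node adds only $Ch$ to the error at each of the $O(\log(1/\varepsilon))$ scales in Lemma 4.5.

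*Remark 5.5.* The Lipschitz bound on $u$ can itself be enforced by pairwise constraints. Any $k$ points of $\mathbb R^d$ carry a graph with $O_d(k)$ edges whose path metric is at most twice the Euclidean one [15]. Impose (1.1) in both directions on such a graph, built on the points occurring in $I$. Together with $|q|\le L$, this makes $u$ $C$-Lipschitz on these points, and Theorem 4.6 applies to any $C$-Lipschitz extension. The number of constraints changes only by a constant factor.
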